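# Sharp Limits on Fitting Locally Stationary Autoregressions using Polynomial Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally stationary basis processes describe a time varying autoregression through basis expansions of its logit partial autocorrelations and its log variance. Their likelihood theory holds the number $b$ of basis functions per curve fixed. We determine how fast $b$ may grow with the series length $T$. We treat Gaussian autoregressions of fixed order $p$ with fixed polynomial parameter curves, fitted by unconstrained conditional maximum likelihood in a polynomial basis. The estimator exists with probability tending to one if and only if $b=o(\sqrt T)$, and it is then consistent in truncated mean square. Under stationarity, the same condition is necessary and sufficient for the chi-squared approximation to the likelihood ratio statistic. The link function is essential. If the autoregressive coefficients are expanded directly, the likelihood changes from almost surely bounded to almost surely unbounded already at $pb^3\sim j_0^2T$, where $j_0=2.4048\ldots$ is the first positive zero of the Bessel function $J_0$.

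**Keywords:** Time varying autoregression; Link functions; Existence of maximum likelihood estimates; Tests of stationarity; Polynomial inequalities

## 1 Introduction

A common way to model a series whose dependence changes over time is to expand the parameters of an autoregression in basis functions (e.g., Subba Rao, 1970; Dahlhaus, 1997). For a fixed basis, likelihood estimation and testing are well understood (e.g., Dahlhaus, 2000, 2012; Sakiyama and Taniguchi, 2003). Ganguly and Craigmile (2021) apply link functions before expanding, and call the result a *locally stationary basis (LSB) process*. Their autoregressions use a logit link for the partial autocorrelations, which guarantees causality (see also Grenier and Omnes-Chevalier, 1988), and a log link for the scale. They state consistency, asymptotic normality and a chi-squared limit for a test of stationarity, all for a fixed number $b$ of basis functions. In practice a longer series invites a larger $b$, and we ask how far these results can be extended.

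Growing bases have been studied for other estimators. Dahlhaus and Polonik (2006) maximize a Whittle likelihood over sieves of spectra that are bounded above and below. Ding and Zhou (2023) use sieve least squares, with a bootstrap test for constant coefficients. Neither approach involves a fitted variance that is free to approach zero, which can make a heteroscedastic likelihood unbounded (e.g., Crisp and Burridge, 1994). Results in growing dimension on chi-squared limits (Portnoy, 1988) and on existence of the estimator (Candès and Sur, 2020) concern concave log-likelihoods. The LSB log-likelihood is not concave, and it flattens out as the partial autocorrelations approach $\pm1$.

We answer the question for Gaussian autoregressions of fixed order with fixed polynomial curves, using polynomial bases and the conditional likelihood. Existence of the global maximizer, and the chi-squared approximation under stationarity, hold exactly when $b=o(\sqrt T)$. Without the logit link, the likelihood becomes unbounded at order $T^{1/3}$, and we find the constant. Thus a link introduced for causality also raises the usable size of the basis by a power of $T$.

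The scale $\sqrt T$ is familiar from the study of polynomials on equally spaced points (Wilson, 1970; Coppersmith and Rivlin, 1992). The main work is to show that nothing fails earlier. For this we prove a Bernstein inequality for truncated polynomials. The constant at $T^{1/3}$ comes from an extremal problem of Arestov and Raevskaya (1997), which we transfer to a discrete grid.

Section 2 defines the model. Section 3 gives the results on estimation, with and without the link, and Section 4 treats the test for stationarity. We close with a discussion in Section 5. Proofs are in the Supplementary Material that follows the references.

## 2 Polynomial LSB autoregressions

Let $\mathcal P_b$ be the real polynomials of degree less than $b$. For a function $q$ of rescaled time write $q_t=q(t/T)$.

Fix $p\ge1$. For $a\in\mathbb R^p$, let $\phi(a)$ be the vector of AR($p$) coefficients whose partial autocorrelations are $r_j=\tanh(a_j/2)$. Equivalently, $a_j=\operatorname{logit}\{(r_j+1)/2\}$. The map $\phi$ is a polynomial in $r_1,\dots,r_p$, and is a diffeomorphism from $\mathbb R^p$ onto the set of causal coefficient vectors (Barndorff-Nielsen and Schou, 1973). It satisfies $\sum_j|\phi_j(a)|\le2^p$ and $\phi(a_1,0,\dots,0)=(r_1,0,\dots,0)$.

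**Definition 2.1.** A **polynomial LSB-AR($p$) process** with parameter curves $\theta=(a,s)\in\mathcal P_b^{p+1}$ is the causal solution of
$$X_t=\sum_{j=1}^p\phi_j(a_t)X_{t-j}+e^{s_t/2}\epsilon_t,\qquad t\le T,$$
where the $\epsilon_t$ are independent $\mathcal N(0,1)$ and $\theta_t=\theta(0)$ for $t<0$.

We suppress the dependence of $X_t$ on $T$. The coefficients of $\theta$ in any basis of $\mathcal P_b$ form a vector $\beta\in\mathbb R^{(p+1)b}$, which is unrestricted.

## 3 Statistical inference

### 3.1 Likelihood-based estimation

We observe $X_{1-p},\dots,X_T$ and condition on the first $p$ values. Up to a constant, minus twice the log-likelihood is
$$L(\theta)=\sum_{t=1}^T\Big[s_t+e^{-s_t}\Big\{X_t-\sum_{j=1}^p\phi_j(a_t)X_{t-j}\Big\}^2\Big].\tag{1}$$
A maximum likelihood estimate $\widehat\theta$, with coefficients $\widehat\beta$, is a global minimizer of $L$ over $\mathcal P_b^{p+1}$.

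**A simple obstruction:** Call $q\in\mathcal P_b$ a *descent direction* if $\sum_{t=1}^Tq_t<0$, and let $N(q)=\{1\le t\le T:q_t<0\}$. Suppose that the autoregressive curves can be chosen so that the residuals in (1) vanish on $N(q)$. Taking $s=\lambda q$ then gives
$$L\le\lambda\sum_tq_t+\text{constant}\longrightarrow-\infty\qquad(\lambda\to\infty).\tag{2}$$
All of our unboundedness results use (2). The link matters because it limits which residuals can vanish.

### 3.2 Large sample theory

We make the following assumption.

> (AP) The data follow Definition 2.1 with polynomial curves $\theta^0=(a^0,s^0)$ that do not depend on $T$. The sequence $b=b_T$ satisfies $\theta^0\in\mathcal P_b^{p+1}$.

Let $\beta_0$ be the coefficients of $\theta^0$, and let $T\Gamma_T$ be the Fisher information matrix of the conditional likelihood at $\beta_0$.

**Theorem 3.1 (Existence).** *Assume (AP).*

1. *If $b=o(\sqrt T)$, then $L$ attains its infimum with probability tending to one.*
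2. *If $\liminf b/\sqrt T>0$, then $\liminf\Pr(\inf L=-\infty)>0$.*
3. *If $b/\sqrt T\to\infty$, then $\Pr(\inf L=-\infty)\to1$.*

The statements also hold along subsequences. Hence $\widehat\theta$ exists with probability tending to one if and only if $b=o(\sqrt T)$.

**Theorem 3.2 (Consistency).** *Under (AP), if $b=o(\sqrt T)$, then*
$$\frac1T\sum_{t=1}^T\min\{1,|\widehat\theta_t-\theta^0_t|^2\}=O_P(b/T).$$

**Theorem 3.3 (Asymptotic Normality).** *Under (AP), if $b=o(\sqrt T/\log^9T)$, then for any deterministic nonzero vectors $v_T$,*
$$\frac{\sqrt T\,v_T'(\widehat\beta-\beta_0)}{(v_T'\Gamma_T^{-1}v_T)^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

Theorem 3.3 covers the value of each parameter curve at any $u\in[0,1]$, including the endpoints.

### 3.3 Estimation without the link function

Let $L^{\rm dir}$ be (1) with each $\phi_j(a_t)$ replaced by $\phi_j(t/T)$ for an arbitrary $\phi_j\in\mathcal P_b$. We keep $s\in\mathcal P_b$, so the number of parameters is unchanged. Define
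$$k_T(b)=\min\{|N(q)|:q\in\mathcal P_b\text{ is a descent direction}\}.$$

**Theorem 3.4 (Threshold without the link).** *Suppose only that $(X_{1-p},\dots,X_T)$ has a joint density.*

1. *If $T>pb$, then almost surely $\inf L^{\rm dir}=-\infty$ if and only if $pb\ge k_T(b)$.*
2. *If $\limsup pb^3/T<j_0^2$, then $L^{\rm dir}$ is almost surely bounded below for all large $T$. If $\liminf pb^3/T>j_0^2$, then it is almost surely unbounded below for all large $T$.*

**Illustration 3.1.** The EEG analysis of Ganguly and Craigmile (2021) has $p=18$ and roughly 3600 observations. For $T=3600$, Lemma S1 gives $k_T(10)\le169<18\times10$. So a direct polynomial model with ten basis functions per curve, or 190 parameters, has an unbounded likelihood for almost every data set of this size. This is not a statement about their fit, which uses splines and the link.

## 4 Testing for departures from stationarity

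The null hypothesis $H_0$ is that $\theta^0$ is constant. For $b\ge2$, the likelihood ratio statistic and its nominal degrees of freedom are
$$\Lambda=\inf_{\mathcal P_1^{p+1}}L-\inf_{\mathcal P_b^{p+1}}L\in[0,\infty],\qquad\nu=(p+1)(b-1).$$

**Theorem 4.1.** *Under (AP) and $H_0$,*
$$\sup_{x\in\mathbb R}\big|\Pr(\Lambda\le x)-\Pr(\chi^2_\nu\le x)\big|\to0$$
*if and only if $b=o(\sqrt T)$. If $b/\sqrt T\to\infty$, then $\Pr(\Lambda=\infty)\to1$.*

In the latter case a stationary series is rejected with probability tending to one, whatever finite critical values are used.

## 5 Discussion

For polynomial LSB autoregressions, the fixed-dimension results on existence and testing extend to $b=o(\sqrt T)$ and no further. The failure also affects model selection, since a model with unbounded likelihood minimizes every information criterion with a finite penalty.

Some questions remain. Theorem 3.3 stops a logarithmic factor short of the existence threshold. Theorem 3.4 concerns boundedness only, and we have not shown that the direct estimator is consistent up to its threshold. Finally, our descent directions use the high resolution of polynomials near the ends of the series. We expect different thresholds for Fourier and spline bases.

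## References

Arestov, V. V. (1981). On integral inequalities for trigonometric polynomials and their derivatives. *Izv. Akad. Nauk SSSR Ser. Mat.* **45**, 3–22.

Arestov, V. V. and Raevskaya, V. Yu. (1997). An extremal problem for algebraic polynomials with zero mean value on an interval. *Math. Notes* **62**, 278–287.

Babenko, A. G. (1984). An extremal problem for polynomials. *Math. Notes* **35**, 181–186.

Barndorff-Nielsen, O. and Schou, G. (1973). On the parametrization of autoregressive models by partial autocorrelations. *J. Multivariate Anal.* **3**, 408–419.

Brillinger, D. R. (2001). *Time Series: Data Analysis and Theory*. SIAM.

Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* **48**, 27–42.

Coppersmith, D. and Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* **23**, 970–983.

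Crisp, A. and Burridge, J. (1994). A note on nonregular likelihood functions in heteroscedastic regression models. *Biometrika* **81**, 585–587.

Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. *Ann. Statist.* **25**, 1–37.

Dahlhaus, R. (2000). A likelihood approximation for locally stationary processes. *Ann. Statist.* **28**, 1762–1794.

Dahlhaus, R. (2012). Locally stationary processes. *Handbook of Statistics* **30**. arXiv:1109.4174.

Dahlhaus, R. and Polonik, W. (2006). Nonparametric quasi-maximum likelihood estimation for Gaussian locally stationary processes. *Ann. Statist.* **34**, 2790–2824.

Dai, F. and Xu, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer.

Ding, X. and Zhou, Z. (2023). Auto-regressive approximations to non-stationary time series, with inference and applications. *Ann. Statist.* **51**. arXiv:2112.00693.

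Ditzian, Z. and Totik, V. (1987). *Moduli of Smoothness*. Springer.

Ganguly, S. and Craigmile, P. F. (2021). Modeling nonstationary time series using locally stationary basis processes. arXiv:2106.03533.

Grenier, Y. and Omnes-Chevalier, M.-C. (1988). Autoregressive models with time-dependent log area ratios. *IEEE Trans. Acoust. Speech Signal Process.* **36**, 1602–1612.

Hayman, W. K. (1964). *Meromorphic Functions*. Clarendon Press.

Künsch, H. R. (1995). A note on causal solutions for locally stationary AR-processes. Technical report, ETH Zürich.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16**, 356–366.

Sakiyama, K. and Taniguchi, M. (2003). Testing composite hypotheses for locally stationary processes. *J. Time Ser. Anal.* **24**, 483–504.

Subba Rao, T. (1970). The fitting of non-stationary time-series models with time-dependent parameters. *J. R. Statist. Soc. B* **32**, 312–322.

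Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Wilson, M. W. (1970). Necessary and sufficient conditions for equidistant quadrature formula. *SIAM J. Numer. Anal.* **7**, 134–141.

# Supplementary Material

## S1 Preliminaries

Positive constants $c,C$ may change from line to line and may depend on $p$ and $\theta^0$. Put
$$\gamma=b/\sqrt T,\qquad t^*=\min(t,T+1-t),\qquad x_t=(X_t,\dots,X_{t-p})'.$$

**Polynomials.** Let $\|\cdot\|_r$ be the norm of $L^r[0,1]$ and let $\varrho(u)=\sqrt{u(1-u)}+1/b$. For $q\in\mathcal P_{2b}$ we use the Bernstein–Markov inequalities (Ditzian and Totik, 1987, Section 8.4) and the usual bound on the Legendre kernel (from Szegő, 1975, Theorem 7.3.3):
$$\|\varrho q'\|_r\le Cb\|q\|_r\quad(r=1,\infty),\qquad q(u)^2\le Cb\,\varrho(u)^{-1}\|q\|_2^2.\tag{3}$$
In particular $\|q'\|_r\le Cb^2\|q\|_r$, so
$$\Big|\frac1T\sum_tq_t-\int_0^1q\Big|\le C\gamma^2\|q\|_1.\tag{4}$$

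Let $P_m$ be the Legendre polynomial and $\alpha_m$ the smallest zero of $P_m(2u-1)$. Then $\alpha_m\sim j_0^2/(4m^2)$ (Szegő, 1975, Theorem 8.1.2).

The Fejér polynomial $F_n\in\mathcal P_n$ is defined by
$$F_n(u)=\frac{\sin^2(n\vartheta/2)}{n^2u},\qquad u=\sin^2(\vartheta/2).$$
It has $F_n(0)=1$. On $(0,1]$ it satisfies $0\le F_n\le1/(n^2u)$ and, for $n\ge2$, $1-F_n\asymp\min(1,n^2u)$.

**The process.** Under (AP), the moving average coefficients and covariances of $X_t$ decay geometrically, uniformly in $t$ and $T$. Also $\mathbb Ex_tx_t'=R(t/T)+o(1)$ uniformly in $t$, for a continuous matrix function $R$ (Künsch, 1995; Dahlhaus, 2012). The covariance matrix of the data has eigenvalues in $[c,C]$. The lower bound holds because the autoregressive filter is a bounded operator.

## S2 Unbounded likelihoods

**Lemma S1.** *If $2m\le b$, $m^2\le T$ and $T\ge2$, there is a descent direction $q$ with $N(q)\subset[1,T\alpha_m+1]$.*

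*Proof.* Let $\pi_m$ be the orthogonal polynomial of degree $m$ for counting measure on $\{1,\dots,T\}$. Let $\tau$ be its smallest zero and put $r(t)=\pi_m(t)/(t-\tau)$. Orthogonality gives $\sum_t(t-\tau)r(t)^2=0$. So for small $\varepsilon>0$, the polynomial $q_t=(t-\tau-\varepsilon)r(t)^2$ is a descent direction with $N(q)\subset[1,\tau]$.

The Jacobi matrix of $\pi_m$ has diagonal entries $(T+1)/2$. Its $k$th off-diagonal entry is $(T/2)\sqrt{1-k^2/T^2}$ times that of the Legendre matrix. The largest eigenvalue of a nonnegative matrix is monotone in its entries, and the zeros are symmetric. Hence
$$\tau\le\frac{T+1}2-\frac T2(1-2\alpha_m)\Big(1-\frac{m^2}{T^2}\Big)\le T\alpha_m+1.\qquad\square$$

Illustration 3.1 uses $\alpha_5=0.04691\ldots$.

**Proof of Theorem 3.1(2).** Apply Lemma S1 with $m=\lfloor c\sqrt T\rfloor$ and $c$ small. Then $N(q)\subset[1,k]$ for a fixed integer $k$. By the eigenvalue bounds, the event $|X_0|>\dots>|X_k|$ has probability bounded away from zero. On this event, choose $a_1\in\mathcal P_k$ with $\tanh\{a_1(t/T)/2\}=X_t/X_{t-1}$ for $1\le t\le k$, and set $a_2=\dots=a_p=0$. Now (2) applies. $\square$

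**Proof of Theorem 3.1(3).** Let $n=\lceil\sqrt{2T}\rceil$. For $1\le k\le T$ define
$$q_t=\{(t-k)^2-1\}\prod_{j=1}^{k-1}\Big(\frac{t-j}{k-j}\Big)^2\,F_n\Big(\frac{t-k}T\Big)^{2k+2}.$$
This polynomial has degree less than $(2k+2)n$. It vanishes for $1\le t<k$, and $q_k=-1$. For $1\le i\le T-k$,
$$0\le q_{k+i}\le i^2(2i)^{2k-2}(2i)^{-2k-2}=1/(16i^2).$$
So if $(2k+2)n\le b$, it is a descent direction with $N(q)=\{k\}$, and (2) applies whenever $|X_k|<|X_{k-1}|$.

Thus $\inf L>-\infty$ forces $|X_0|\le\dots\le|X_l|$, where $l=\min\{T,\lfloor b/(2n)\rfloor-1\}\to\infty$. The density of $(X_0,\dots,X_l)$ is at most $C^{l+1}$ times a Gaussian density with independent, identically distributed coordinates. The event therefore has probability at most $C^{l+1}/(l+1)!\to0$. $\square$

## S3 Two polynomial inequalities

Because the link saturates, the likelihood controls only the truncated norm $\sum_t\min(1,q_t^2)$ of an autoregressive curve. The curve itself may be exponentially large in places, so (3) is of no direct use. The next lemma replaces it.

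Partition $\{1,\dots,T\}$ into blocks $B$ of between $H$ and $2H$ consecutive times. Let $o_B(q)$ be the oscillation of $\arctan q$ over $\bigcup_{t\in B}[(t-1)/T,t/T]$.

**Lemma S2 (Truncated Bernstein inequality).** *For $q\in\mathcal P_b$ and $n(q)=\sum_t\min(1,q_t^2)$,*
$$H\sum_Bo_B(q)^2\le CH\gamma\{\sqrt{n(q)}+H\gamma\}.$$

We use Dufresnoy's theorem (Hayman, 1964, Theorem 6.1). Let $f$ be holomorphic on a disc of radius $r$ and centre $z_0$, and let $f^\#=|f'|/(1+|f|^2)$. If $S=\pi^{-1}\iint(f^\#)^2<1$, the integral being over the disc, then $r^2f^\#(z_0)^2\le S/(1-S)$. Our use of subharmonicity is in the spirit of Arestov (1981).

*Proof.* Put $f(z)=q(\sin^2(z/2))$ and
$$A(y)=\int_0^{2\pi}\log\{1+|f(\vartheta+iy)|^2\}\,d\vartheta,\qquad\mu=\int_0^{2\pi}\min\{1,f(\vartheta)^2\}\,d\vartheta.$$
The function $e^{ibz}f(z)$ is a polynomial in $w=e^{iz}$, so $\log(1+e^2|e^{ibz}f|^2)$ is subharmonic in $w$. Comparing its means on $|w|=e^{-1/b}$ and $|w|=1$ gives
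$$A(1/b)\le\int_0^{2\pi}\log(1+e^2f^2)\,d\vartheta\le A(0)+C\mu.$$
The function $A$ is even. Since the Laplacian of $\log(1+|f|^2)$ is $4(f^\#)^2$, we have $A''(y)=4\int f^\#(\vartheta+iy)^2d\vartheta$. Taylor's formula now yields
$$\int_{|y|\le1/(2b)}\int_0^{2\pi}f^\#(\vartheta+iy)^2\,d\vartheta\,dy\le Cb\mu.\tag{5}$$

The $i$th block from the nearer end corresponds to an interval of $\vartheta\in[0,\pi]$ of length $r_B\asymp\sqrt{H/(iT)}$. Hence the complex $r_B$-neighbourhoods of these intervals have bounded overlap, and at most $CH\gamma^2$ blocks have $r_B>1/(2b)$.

Let $S_B$ be $\pi^{-1}\iint(f^\#)^2$ over the neighbourhood belonging to $B$. On the real axis $f^\#=|(\arctan f)'|$. If $S_B\le1/2$, Dufresnoy's theorem gives $o_B^2\le2S_B$. Otherwise $o_B^2\le\pi^2\le2\pi^2S_B$. By (5),
$$V:=H\sum_Bo_B^2\le CHb\mu+CH^2\gamma^2.$$

Finally, since $\min(1,q^2)$ lies in $[0,1]$ and is comparable to $\arctan^2q$,
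$$\mu=2\int_0^1\frac{\min(1,q^2)}{\sqrt{u(1-u)}}\,du\le C\Big\{\int_0^1\min(1,q^2)\Big\}^{1/2}\le C\Big\{\frac{n(q)+V}T\Big\}^{1/2}.$$
So $V\le CH\gamma\sqrt{n(q)+V}+CH^2\gamma^2$, which implies the claim. $\square$

The second inequality is for the log variance. For $G\ge1$ let
$$U_t=\{u\in[0,1]:|Tu-t|\le G\sqrt{t^*}\},\qquad\omega_t(q)=\int_{U_t}|q'|.$$

**Lemma S3.** *There are $c_G,C_G>0$ such that, if $\gamma\le c_G$, $q\in\mathcal P_b$ and $E\supset\{t:|q_t|>1\}$, then*
$$\sum_{t\in E}\omega_t(q)\le C_G\gamma\sum_{t\in E}(1+|q_t|).$$

*Proof.* Constants in this proof may depend on $G$. For $u\in U_t$ we have $t^*\asymp1+Tu(1-u)$. So both $T|U_t|$ and the number of sets $U_r$ containing $u$ are at most $C\sqrt T\varrho(u)$. By (3), every $f\in\mathcal P_{2b}$ satisfies
$$\max_t\omega_t(f)\le C\gamma\|f\|_\infty,\qquad\sum_t\omega_t(f)\le C\gamma T\|f\|_1.$$

The Cesàro $(C,1)$ means of Legendre series are uniformly bounded operators on $L^1$ and $L^\infty$ (Gronwall's theorem; Dai and Xu, 2013, Section 2.4, applied to zonal functions on the two-sphere). Hence so is the average $\mathcal K$ of the partial sums of degrees $b,\dots,2b-1$. This operator maps into $\mathcal P_{2b}$ and fixes $\mathcal P_b$.

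Let $\bar q$ be $q$ clipped to $[-2,2]$ and let $J=T\|q-\bar q\|_1$. Then $q=f_1+f_2$ with $f_1=\mathcal K\bar q$ and $f_2=\mathcal K(q-\bar q)$, and
$$\max_t\omega_t(f_1)\le C\gamma\le1,\qquad\sum_t\omega_t(f_2)\le C\gamma J.$$
As $[(t-1)/T,t/T]\subset U_t$,
$$J\le\sum_t\{|q_t|+\omega_t(f_1)+\omega_t(f_2)-2\}_+\le\sum_{t\in E}|q_t|+C\gamma J.$$
Thus $J\le2\sum_E|q_t|$ for small $\gamma$. The claim follows from $\sum_E\omega_t(q)\le C\gamma(|E|+J)$. $\square$

## S4 The one-step estimator

In Sections S4 and S5 we assume (AP) and $\gamma\to0$, and we use blocks with $H=\lceil\log^5T\rceil$. The symbol $o(1)$ denotes a quantity that tends to zero in probability, uniformly over times, sets of blocks and candidate curves.

We now measure parameters from the truth. For $\delta=(a,s)\in\mathbb R^{p+1}$ let
$$e_t(a)=e^{-s^0_t/2}\Big\{X_t-\sum_j\phi_j(a^0_t+a)X_{t-j}\Big\},\qquad\ell_t(\delta)=s+e^{-s}e_t(a)^2.$$
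For a curve $\delta\in\mathcal P_b^{p+1}$, the sum $\ell(\delta)=\sum_t\ell_t(\delta_t)$ differs from $L(\theta^0+\delta)$ by a constant. On $|\delta|\le1$, the third derivatives of $\ell_t$ are bounded by $C|x_t|^2$.

The scores $\xi_t=-\frac12\nabla\ell_t(0)$ are martingale differences. The matrices $I_t=\mathbb E\xi_t\xi_t'=\frac12\mathbb E\nabla^2\ell_t(0)$ have eigenvalues in $[c,C]$. Put
$$\zeta_t=I_t^{-1/2}\xi_t,\qquad D_t=\nabla^2\ell_t(0)-2I_t.$$
The stacked vector $\zeta$ has identity covariance. The entries of $\zeta_t$ and $D_t$ are centred quadratic polynomials in $x_t$ with bounded coefficients. By Wick's formula, for some $\rho<1$, their joint cumulants at times $t_1,\dots,t_k$ are bounded by
$$C_k\,\rho^{\max|t_i-t_j|}.\tag{6}$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^{(p+1)T}$ onto $\mathcal V=\{(I_t^{1/2}\delta_t)_t:\delta\in\mathcal P_b^{p+1}\}$. Set $h_t=\gamma/\sqrt{t^*}$. By (3), and (4) applied to $q^2$, every $q\in\mathcal P_b$ has $q_t^2\le Ch_t\sum_rq_r^2$. Therefore the blocks of $\Pi$ satisfy
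$$\|\Pi_{tr}\|\le C\sqrt{h_th_r},\qquad\sum_r\|\Pi_{tr}\|^2\le Ch_t.\tag{7}$$
We also have $h_t\le\gamma$, $h_r\le h_t\sqrt{1+|t-r|}$, and
$$\sum_th_t^{3/2}\le C\gamma\sqrt b,\qquad\sum_th_t^2\le C\gamma^2\log T,\qquad\sum_th_t^3\le C\gamma^3.\tag{8}$$

Define the one-step curve $\eta\in\mathcal P_b^{p+1}$ by $I_t^{1/2}\eta_t=(\Pi\zeta)_t$. All $L^k$ norms of Gaussian polynomials of bounded degree are comparable, so $\mathbb E|\eta_t|^k\le C_kh_t^{k/2}$. Using $k=6$ and $k=2$ gives
$$\max_t|\eta_t|=o(1),\qquad\sum_t|\eta_t|^2=O_P(b).\tag{9}$$

**Lemma S4.** *Let $z_t=I_t^{-1/2}D_t\eta_t$. Then $|\mathbb Ez_t|\le Ch_t$ and $\operatorname{Cov}(z)\preceq C\operatorname{diag}(h_t\,\mathrm{Id})$. In particular, $\mathbb E\|\Pi z\|^2\le C\gamma^2\log T$.*

*Proof.* The bound on the mean follows from (6) and (7). Suppressing coordinate indices,
$$\begin{aligned}\operatorname{cov}(D_t\eta_t,D_r\eta_r)={}&\operatorname{cov}(D_t,D_r)\operatorname{cov}(\eta_t,\eta_r)+\operatorname{cov}(D_t,\eta_r)\operatorname{cov}(\eta_t,D_r)\\&+\operatorname{cum}(D_t,\eta_t,D_r,\eta_r).\end{aligned}$$
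By (6) and (7), the absolute values of the first and third terms sum over $r$ to at most $Ch_t$. The same holds for the second term by the Cauchy–Schwarz inequality, because
$$\sum_r\operatorname{cov}(D_t,\eta_r)^2\le C\Big(\sum_j\rho^{|t-j|}\sqrt{h_j}\Big)^2\le Ch_t,$$
$$\sum_r\operatorname{cov}(\eta_t,D_r)^2\le C\sum_j\|\Pi_{tj}\|^2\le Ch_t.$$
A symmetric matrix is dominated by the diagonal matrix of its absolute row sums, which proves the covariance bound. The last claim follows from (7) and (8). $\square$

**Lemma S5.** $\ell(0)-\ell(\eta)=\|\Pi\zeta\|^2+o_P(\sqrt b)$.

*Proof.* Let $f=\sum_t\eta_t'D_t\eta_t$. When $\max|\eta_t|\le1$, Taylor's formula gives
$$\ell(0)-\ell(\eta)=\|\Pi\zeta\|^2-\tfrac12f+O\Big(\sum_t|x_t|^2|\eta_t|^3\Big).$$
The last term is $O_P(\gamma\sqrt b)$ by (8). By (6) and (7), $|\mathbb Ef|\le C\sum h_t^2$.

As a function of the data, $f$ has differential $\sum_t\eta_t'(dD_t)\eta_t+2\langle\Pi z,d\zeta\rangle$. The Gaussian Poincaré inequality, followed by the Cauchy–Schwarz inequality and moment comparison, gives
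$$\operatorname{Var}f\le C\,\mathbb E\Big[\max_t|x_t|^2\Big(\sum_t|\eta_t|^4+\|\Pi z\|^2\Big)\Big]\le C\gamma^2\log^2T.$$
Hence $f=O_P(\gamma\log T)=o_P(\sqrt b)$. $\square$

The next lemma shows that $\eta$ nearly solves the score equations, even after any collection of blocks is deleted.

**Lemma S6.** *With probability tending to one, for every union of blocks $E$ and every $\Delta\in\mathcal P_b^{p+1}$,*
$$\Big|\sum_{t\notin E}\nabla\ell_t(\eta_t)'\Delta_t\Big|^2\le\{o(1)|E|+\gamma^2\log^2T\}\sum_{t\notin E}|\Delta_t|^2.$$

*Proof.* Let $J_E$ set the coordinates at times in $E$ to zero, and let $\Pi_E$ be the orthogonal projection onto $J_E\mathcal V$. It suffices to bound $\|\Pi_Ey\|^2$, where $y_t=I_t^{-1/2}\nabla\ell_t(\eta_t)$.

By Taylor's formula, $y$ equals $z-2(\mathrm{Id}-\Pi)\zeta$ plus a remainder. When $\max|\eta_t|\le1$, the remainder has squared norm at most $C\sum|x_t|^4|\eta_t|^4=O_P(\gamma^2\log T)$. We therefore study
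$$Y_E=\|\Pi_E\{z-2(\mathrm{Id}-\Pi)\zeta\}\|\le\|\Pi z\|+\|M_Ez\|+2\|M_E\zeta\|,$$
where $M_E=\Pi_E(\mathrm{Id}-\Pi)$. Since $\Pi_E\Pi=J_E\Pi$, its Hilbert–Schmidt norm satisfies
$$\|M_E\|_{HS}^2=\operatorname{rank}\Pi_E-\operatorname{tr}(J_E\Pi)\le\sum_{t\in E}\operatorname{tr}\Pi_{tt}\le C\gamma|E|.$$
Lemma S4 gives $\mathbb EY_E^2\le C(\gamma|E|+\gamma^2\log T)$. Markov's inequality settles the case $E=\emptyset$.

Now let $E$ consist of $k\ge1$ blocks. The set $\Omega$ of data vectors with $\max|x_t|^2\le C\log T$ and $\max|\eta_t|\le1$ has probability tending to one. On $\Omega$, the vectors $\zeta$, $(D_t)$ and $(\eta_t)$ are $C\sqrt{\log T}$-Lipschitz functions of the data, and $\|D_t\|\le C\log T$. So $Y_E$ is $C\log^{3/2}T$-Lipschitz on $\Omega$.

The set $\Omega\cap\{Y_E^2\le4\mathbb EY_E^2\}$ has probability at least $1/2$. By Gaussian concentration, the data lie within distance $C\sqrt{k\log T}$ of this set, except with probability $T^{-2k}$. There are at most $T^k$ choices of $E$. So with probability tending to one, for all nonempty $E$,
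$$Y_E^2\le C(\gamma|E|+\gamma^2\log T+k\log^4T).$$
Since $k\le|E|/\log^5T$, the lemma follows. $\square$

**Lemma S7.** *Let $P$ be a deterministic orthogonal projection of rank $\nu$ with range in $\mathcal V$. For each fixed $k$, the $k$th cumulants of $\zeta'P\zeta$ and $\chi^2_\nu$ differ by $o(b^{k/2})$. Also, $\langle v,\zeta\rangle\xrightarrow{d}\mathcal N(0,1)$ for deterministic unit vectors $v\in\mathcal V$.*

*Proof.* The bounds (7) hold for $P$, and the means agree. For $k\ge2$, expand the cumulant over the indecomposable partitions of the $2k$ copies of $\zeta$ (Brillinger, 2001, Theorem 2.3.2). As $\operatorname{Cov}\zeta=\mathrm{Id}$, the partitions into pairs give exactly the $\chi^2_\nu$ cumulant.

Every other contributing partition has a cell of size at least three. In each cell choose a base time, and fix the offsets of the other times from it. Let $t$ be the base time of the large cell. By indecomposability, every base time occurs in at least two of the $k$ factors $P$. Repeated use of the Cauchy–Schwarz inequality then bounds the sum over the base times other than $t$ by the product of the $\ell^2$ norms of these factors.

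At most $k-2$ factors do not involve $t$, and each has norm at most $C\sqrt b$. By (7), the remaining factors together contribute at most $Ch_t^{3/2}$, times a polynomial in the offsets. Summing over $t$ by (8), and over the offsets by (6), gives $O(\gamma b^{(k-1)/2})$.

For the last claim, (7) gives $\max|v_t|^2\le C\gamma$. By (6), the cumulant of order $k\ge3$ of $\langle v,\zeta\rangle$ is $O(\gamma^{(k-2)/2})$. $\square$

## S5 A global bound on the likelihood

Call $t$ an *anchor* if $|X_t|\ge e^{s^0_t/2}+2^p\max_{1\le j\le p}|X_{t-j}|$. At an anchor, $e_t(a)^2\ge1$ for every $a\in\mathbb R^p$. This is how the link protects the likelihood.

Consider any $l$ consecutive times. By a chi-squared tail bound, except with probability $e^{-cl}$, at least half of them have $\max_j|X_{t-j}|\le C$. At each such time, the conditional probability of an anchor given the past is at least $c$. So the $l$ times contain no anchor with probability at most $Ce^{-cl}$. Let $g(t)$ be a nearest anchor to $t$. Union bounds give
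$$\max_t\frac{|g(t)-t|}{\sqrt{t^*}}=O_P(1),\qquad\Pr\Big(\max_t|g(t)-t|\le C\log T\Big)\to1.\tag{10}$$

Since $H/\log T\to\infty$, Bernstein's inequality for Gaussian quadratic forms gives
$$\max_B\max_{r\in B}\Big\|\frac1{|B|}\sum_{t\in B}x_tx_t'-\mathbb Ex_rx_r'\Big\|=o(1).\tag{11}$$
Together with (9), this implies $\sum_{t\in B}\ell_t(\eta_t)=|B|\{1+o(1)\}$ for every block.

**Proposition S8.** *With probability tending to one, every $\delta\in\mathcal P_b^{p+1}$ satisfies*
$$\ell(\delta)-\ell(\eta)\ge c\sum_t\min\{1,|\delta_t-\eta_t|^2\}-\gamma^2\log^{18}T.$$

*Proof.* Write $\delta=(a,s)$ and $\Delta=\delta-\eta$. Fix a small $\kappa\in(0,1/2)$. By (9) we may assume $\max|\eta_t|\le\kappa/4$. Let $E$ be the union of the blocks that contain a time with $|\Delta_t|>\kappa$, and put
$$Q=\sum_{t\notin E}|\Delta_t|^2+\sum_{t\in E}(1+|s_t|)\ \ge\ \sum_t\min(1,|\Delta_t|^2).$$
Let $o_B$ be the largest of the oscillations $o_B(\cdot)$ of the coordinates of $\Delta$, and let $V=H\sum_Bo_B^2$. Lemma S2 gives
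$$V\log^3T\le Q/\log T+C\gamma^2\log^{17}T.\tag{12}$$

*Step 1: blocks outside $E$.* Taylor's formula gives
$$\ell_t(\delta_t)-\ell_t(\eta_t)\ge\nabla\ell_t(\eta_t)'\Delta_t+\Delta_t'W_t\Delta_t,\qquad W_t=\tfrac12\nabla^2\ell_t(0)-C\kappa|x_t|^2\,\mathrm{Id}.$$
For small $\kappa$, (11) shows that every block average of $W_t$ is at least $c\,\mathrm{Id}$. Also $\max\|W_t\|\le C\log T$ with probability tending to one, and $|\Delta_t-\Delta_r|\le Co_B$ within a block outside $E$. Freezing $\Delta$ at one time in each block gives
$$\sum_{t\notin E}\Delta_t'W_t\Delta_t\ge c\sum_{t\notin E}|\Delta_t|^2-CV\log^2T.\tag{13}$$
The linear term is controlled by Lemma S6.

*Step 2: very small variances.* Let $K=2\log\log T$, $\bar s_t=\max(s_t,-K)$ and $w_t=\bar s_t-s_t$. Then $|s_t|=|\bar s_t|+w_t$, and $w_t=0$ outside $E$. Since $e^w-1\ge w$,
$$\ell_t(a_t,s_t)\ge\ell_t(a_t,\bar s_t)-w_t+w_t\log^2T\cdot\mathbf 1\{t\text{ is an anchor}\}.\tag{14}$$
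Outside $E$ we have $|s_t|\le1$, so Lemma S3 applies to $s$. With (10) it gives
$$\sum_tw_t\le\sum_{t\in E}w_{g(t)}+\sum_{t\in E}|s_t-s_{g(t)}|\le C\log T\sum_{\text{anchors }r}w_r+o(1)Q.$$
The last two terms of (14) therefore sum over $E$ to at least $\sum_tw_t-o(1)Q$.

*Step 3: blocks in $E$ with $o_B\le1/\log T$.* For large $T$ we have $|\Delta_t|\ge\kappa/2$ throughout such a block. Hence $|(a_t,\bar s_t)|\ge\kappa/4$.

The function $\tanh(x/2)$ is uniformly continuous as a function of $\arctan x$, also after bounded shifts of $x$. So the coefficients of the linear form $e_t(a_t)$ in $x_t$ vary by $o(1)$ over the block. The value of $s_t$ clipped to $[-K,K]$ varies by at most $CK^2/\log T+2\max|\eta_t|=o(1)$. As $e^{-K}\to0$, it follows that
$$|e^{-\bar s_t}-e^{-\bar s_r}|\le o(1)(1+e^{-\bar s_r})\qquad(t,r\in B).$$

Let $v_t(a)=\mathbb Ee_t(a)^2$ for deterministic $a$. Since $\phi$ is a bounded diffeomorphism and $a^0$ has compact range,
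$$1+c\min(1,|a|^2)\le v_t(a)\le C.$$
Thus $s+e^{-s}v_t(a)-1\ge c(1+|s|+e^{-s})$ whenever $|(a,s)|\ge\kappa/4$. Using (11), we obtain
$$\begin{aligned}\sum_{t\in B}\{\ell_t(a_t,\bar s_t)-\ell_t(\eta_t)\}&\ge\sum_{t\in B}\{\bar s_t+e^{-\bar s_t}v_t(a_t)-1-o(1)(1+e^{-\bar s_t})\}\\&\ge c\sum_{t\in B}(1+|\bar s_t|).\end{aligned}\tag{15}$$

*Step 4: the other blocks in $E$.* These contain at most $2V\log^2T$ times. We always have $\ell_t(a_t,\bar s_t)\ge\bar s_t\ge|\bar s_t|-2K$. So the final bound in (15) holds for these blocks too, with a total error of at most $CV\log^3T$.

Adding the four steps gives
$$\ell(\delta)-\ell(\eta)\ge\{c-o(1)\}Q-CV\log^3T-\{o(1)Q+\gamma^2\log^2T\}^{1/2}Q^{1/2}.$$
The proposition follows from (12) and the inequality between arithmetic and geometric means. $\square$

**Proofs of Theorems 3.1(1), 3.2 and 3.3.** Work on the event of Proposition S8. Any $\delta$ with $\ell(\delta)\le\ell(\eta)$ satisfies
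$$\sum_t\min\{1,|\delta_t-\eta_t|^2\}\le C\gamma^2\log^{18}T=o(\sqrt b).\tag{16}$$
In particular, $|\delta_t-\eta_t|\le1$ at $b$ or more times. By Lagrange interpolation, the nonempty closed set $\{\delta:\ell(\delta)\le\ell(\eta)\}$ is bounded. So the minimum is attained. Theorem 3.2 follows from (9) and (16).

Under the condition of Theorem 3.3, the bound in (16) tends to zero. Hence $\sum_t|\widehat\theta_t-\theta^0_t-\eta_t|^2=o_P(1)$. The matrix $T\Gamma_T$ represents the quadratic form $\sum_t\delta_t'I_t\delta_t$. So the standardized statistic equals $\langle v,\zeta\rangle+o_P(1)$ for a deterministic unit vector $v\in\mathcal V$, and Lemma S7 applies. $\square$

**Proof of Theorem 4.1.** Suppose $b=o(\sqrt T)$. Proposition S8 and Lemma S5 give
$$\ell(0)-\inf\ell=\|\Pi\zeta\|^2+o_P(\sqrt b).$$
Under $H_0$ this also applies with $b=1$. Call the corresponding projection $\Pi_1$. Then
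$$\Lambda=\zeta'(\Pi-\Pi_1)\zeta+o_P(\sqrt\nu),$$
and $\Pi-\Pi_1$ is a projection of rank $\nu\asymp b$.

Along any subsequence on which $\nu$ is constant or tends to infinity, Lemma S7 and the method of moments show that $(\Lambda-\nu)/\sqrt{2\nu}$ and $(\chi^2_\nu-\nu)/\sqrt{2\nu}$ have the same continuous limit law. This proves sufficiency.

The infimum under $H_0$ is almost surely finite, because the least squares residual of a stationary AR($p$) fit is nonzero for $T>p$. Necessity and the final claim now follow from parts 2 and 3 of Theorem 3.1. $\square$

## S6 The model without the link

**Proof of Theorem 3.4(1).** Consider the matrix whose $t$th row consists of $X_t$ and the $pb$ regressors $t^lX_{t-j}$, for $0\le l<b$ and $1\le j\le p$. At the point $X_t=e^{t^2}$, rescaling rows and columns turns this row into $(1,t^le^{-2jt})$. A nontrivial combination of these $pb+1$ functions has at most $pb$ real zeros, and at most $pb-1$ if the constant is omitted.

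So all maximal minors, with or without the first column, are nonzero polynomials in the data. Almost surely, any $pb$ residuals can be made to vanish and no $pb+1$ can. If $pb\ge k_T(b)$, then (2) applies.

Suppose instead that $pb<k_T(b)$. Every set of $pb+1$ equations has a positive least squares residual. So there is a random $\varepsilon>0$ such that, for any autoregressive curves, the squared residuals exceed $\varepsilon$ outside some set $Z$ of $pb$ times.

Every $q\in\mathcal P_b$ with $q_t\ge0$ outside $Z$ has $\sum_tq_t\ge0$. By Farkas' lemma, there are weights $w_t\ge0$ with $\sum_tq_t=\sum_{t\notin Z}w_tq_t$ for all $q\in\mathcal P_b$. Hence
$$L^{\rm dir}\ge\sum_{t\notin Z}(w_ts_t+\varepsilon e^{-s_t}).$$
Each summand is bounded below, and there are finitely many sets $Z$. $\square$

To evaluate $k_T(b)$ we need the following case of the extremal problem solved by Arestov and Raevskaya (1997). We include a proof for completeness. The idea of sweeping a family of quadrature rules comes from the trigonometric version of the problem (Babenko, 1984).

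**Lemma S9.** *If $q\in\mathcal P_{2m}$ and $\int_0^1q<0$, then $\{u\in[0,1]:q(u)<0\}$ has Lebesgue measure at least $\alpha_m$.*

*Proof.* Transfer the problem to $[-1,1]$, where the bound becomes $2\alpha_m$. Let $f(x)=(1-x^2)P_m'(x)/P_m(x)$. Legendre's equation gives
$$f'=-m(m+1)-f^2/(1-x^2).$$
So $f$ decreases on each of the $m+1$ intervals cut out by the zeros of $P_m$, and $f(\pm1)=0$.

For $0<y<2\alpha_m$, put $x_0=-1+y$ and $x_m=1-2\alpha_m+y$. Let $l_y$ be the affine function that agrees with $f$ at these two points. Its slope $\sigma$ is positive, because $f(x_0)<0<f(x_m)$. The equation $f=l_y$ has exactly one root $x_i(y)$ in each of the $m+1$ intervals.

These roots are the zeros of $\{mx+l_y(x)\}P_m-mP_{m-1}$. They are therefore the eigenvalues of a Jacobi matrix of order $m+1$ whose leading $m\times m$ block is the Legendre matrix. The spectral measure of this matrix has the same moments as the uniform distribution up to degree $2m-1$. So $\int q$ is a positive combination of the values $q(x_i)$, and for every $y$ some $q(x_i(y))$ is negative.

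Let $\Phi(x)=\sigma+m(m+1)+l_y(x)^2/(1-x^2)$, which is positive and convex on $(-1,1)$. Differentiating $f(x_i)=l_y(x_i)$ gives
$$\Phi(x_i)\,\frac{dx_i}{dy}=-(\partial_yl_y)(x_i).$$
The affine function $-\partial_yl_y$ equals $\Phi$ at $x_0$ and $x_m$, so it dominates $\Phi$ between them. Hence $dx_i/dy\ge1$ for every $i$. The nodes move in disjoint intervals, so $\{q<0\}$ has measure at least $2\alpha_m$. $\square$

**Lemma S10.** *If $b^3\asymp T$, then $k_T(b)\sim j_0^2T/b^2$.*

*Proof.* The upper bound is Lemma S1 with $m=\lfloor b/2\rfloor$. For the lower bound, take a descent direction $q$ with $|N(q)|=k_T(b)$ and $\|q\|_1=1$. It suffices to prove the bound along a further subsequence of any given subsequence. We cannot apply Lemma S9 directly, because $q$ may be negative between grid points.

The function $q(\sin^2(\vartheta/2))\sin\vartheta$ is a trigonometric polynomial of degree at most $b$ with bounded $L^1$ norm. So it is $O(b)$ and its derivative is $O(b^2)$. Together with (3), this gives
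$$|q(u)|\le Cb/\varrho(u),\qquad|q'(u)|\le Cb^2/\varrho(u)^2.\tag{17}$$

Let $\psi(u)=\{1-F_b(u)\}/u$. This polynomial lies in $\mathcal P_b$ and is comparable to $\min(b^2,1/u)$. Put
$$\tilde q(u)=q(u)+C_1\gamma^2\{\psi(u)+\psi(1-u)\}.$$
For large $C_1$, (17) shows that $\tilde q\ge0$ on $[(t-1)/T,t/T]$ whenever $q_t\ge0$. So $\{\tilde q<0\}$ has measure at most $k_T(b)/T\le C/b^2$. Also $\|\tilde q-q\|_1=O(\gamma^2\log b)\to0$. By (4), $\limsup\int\tilde q\le0$.

The negative part of $\tilde q$ thus has integral at least $1/3$ for large $T$. So $\tilde q(u)\le-cb^2$ at some point $u$. By (17), applied to $\tilde q$, this point lies within $C/b^2$ of an endpoint. After a reflection, assume that the endpoint is $0$.

By (3) and (17), the $r$th derivative of $y\mapsto b^{-2}\tilde q(y/b^2)$ is bounded by $C^{r+1}$ on $[0,b^2]$. Along a subsequence, these functions converge locally uniformly on $[0,\infty)$ to the restriction of a nonzero entire function. This limit has finitely many zeros in any bounded interval.

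Let $m=\lceil b/2\rceil$ and $r(u)=P_m(2u-1)/(u-\alpha_m)$. Let $v$ be $(u-2\alpha_m)r(u)^2$, normalized so that $\|v\|_1=1$. Since $\int ur^2=\alpha_m\int r^2$, we have $\int v\le-1/3$. Moreover $|v|\le Cb^2$, and $v\ge0$ on $[2\alpha_m,1]$.

Choose positive $\lambda_T\to0$ with $\int(\tilde q+\lambda_Tv)<0$. The set where $\tilde q+\lambda_Tv$ is negative is contained in
$$\{\tilde q<0\}\ \cup\ \{u\le2\alpha_m:|\tilde q(u)|\le C\lambda_Tb^2\}.$$
By the convergence above, the second set has measure $o(b^{-2})$. Lemma S9 gives $\alpha_m\le k_T(b)/T+o(b^{-2})$, and $\alpha_m\sim j_0^2/b^2$. $\square$

**Proof of Theorem 3.4(2).** For $A>0$ let $b_A=\lfloor(AT/p)^{1/3}\rfloor$. By Lemma S10, $pb_A/k_T(b_A)\to A/j_0^2$. By part 1, for large $T$ the function $L^{\rm dir}$ with $b_A$ basis functions is almost surely bounded below if $A<j_0^2$, and almost surely unbounded below if $A>j_0^2$. The models are nested in $b$, which gives the result. $\square$
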